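# Cost-Sensitive Learning of Arbitrarily Rare Non-Convex Classes from Positive Examples under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cost-sensitive Positive and Unlabeled learning (PU learning) seeks a classifier with high F-measure for a rare positive class. However, distribution-free guarantees need a number of examples that grows with the imbalance ratio. This paper shows that, under an unknown log-concave data distribution with noise-free labels, the number of convex pieces of the positive class can take the place of the imbalance ratio. Specifically, we move the labeled positives slightly towards a test point, and accept the point if no cost-sensitive classifier can tell the moved examples from the real ones. If the positive class is a union of $s$ polyhedra in $\mathbb R^d$ with $k$ facets each, this rule reaches F-measure $1-\epsilon$ from $\mathrm{poly}(d,s,k,1/\epsilon)$ positive examples, however rare the class is. It uses neither unlabeled data nor the class prior, and it tolerates unknown selection bias of bounded size. For unions of $s$ arbitrary convex sets, the sample size is no longer polynomial but remains independent of the imbalance. Conversely, we prove that no imbalance-independent sample size exists for Gaussian-kernel classifiers with two centers in the plane, and that the dependence on $s$ cannot be replaced by a polynomial in the number of hyperplanes. The results concern sample size, and the algorithm does not run in polynomial time.

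*Keywords:* positive and unlabeled learning, class imbalance, cost-sensitive learning, F-measure, log-concave distribution, sample complexity

## 1. Introduction

PU learning trains a binary classifier when only positive and unlabeled examples are available [2]. In fraud detection, diagnosis and outlier detection, the positive class is also very rare. Chen, Gong and Yang [1] introduced cost-sensitive PU learning for this situation. They weight the two kinds of error differently, train a Gaussian-kernel classifier, and evaluate it by the F-measure. Their method takes the class prior $\pi$ as an input, and its cost ratio is tuned by hand around $(1-\pi)/\pi$.

Behind this setting lies a basic question: *which non-linear classes can be learned to high F-measure with a sample size that does not grow with the imbalance?* A high F-measure requires the mass of the false positives to be small compared with $\pi$. An unlabeled set of size much smaller than $1/\pi$ typically contains no point from a given region of mass $\pi$. The learner must therefore control its false positives in regions that the unlabeled data never visit.

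Existing guarantees fall into three categories. The first is distribution-free [1, 3, 4, 5]. It bounds the error additively, so its implications for the F-measure deteriorate as $\pi\to0$. The second assumes that the data distribution is known [7, 8]. The third assumes a parametric family, such as the Gaussians, together with a lower bound on $\pi$ [9, 10].

We assume only that the data have some log-concave density. This family contains all Gaussians, all products of Laplace or logistic distributions, and the uniform distribution on every convex body. It cannot be estimated from polynomially many examples in high dimension [15], so our algorithm does not try to estimate it. Instead, it creates a synthetic unlabeled set for each test point by interpolation, and solves a cost-sensitive PU problem whose cost ratio does not depend on $\pi$. For log-concave data and noise-free labels, our contributions are as follows:

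- We prove that unions of $s$ polyhedra with $k$ facets each can be learned to precision and recall $1-\epsilon$ from $\mathrm{poly}(d,s,k,\Lambda,1/\epsilon)$ positive examples, for every $\pi>0$. Here $\Lambda$ bounds the selection bias. This covers oblique decision trees and the outliers of a polytope, with a sample size polynomial in their description size.
- We prove that unions of $s$ arbitrary convex sets can also be learned with a sample size independent of $\pi$, although not a polynomial one.
- We prove that Gaussian-kernel classifiers with two centers in $\mathbb R^2$ admit no such sample size, even with unlabeled data and a known prior. We also show that a rule built from $2d+1$ hyperplanes, with $s=2^d$ convex pieces, can require more than $s/20$ positive examples.

The algorithm uses exhaustive search and needs upper bounds on $s$, $k$ and $\Lambda$. The degree of our polynomial is large, and we report no experiments.

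Section 2 reviews related work. Section 3 describes the algorithm, and Section 4 proves the upper and lower bounds. Section 5 concludes the paper.

## 2. Related Work

This section reviews the closest results on PU learning and on imbalanced data learning.

### 2.1. PU Learning

Unbiased risk estimators [3] underlie the method of [1] and require the class prior. Liu et al. [4] and Mansouri and Ben-David [5] gave prior-free bounds for classes of finite VC dimension. Since these bounds are additive, turning them into an F-measure guarantee takes at least on the order of $1/\pi$ unlabeled examples. Without unlabeled data or distributional assumptions, even halfplanes cannot be learned [6].

Positive examples suffice when more is known about the distribution. Minimum-volume sets [8] and learning from satisfying assignments [7] use a known reference measure. The work closest to ours is on unknown truncation. Kontonis, Tzamos and Zampetakis [9] recover a truncation set from a VC class under an unknown Gaussian. Lee, Mehrotra and Zampetakis [10] treat certain exponential families, and give a polynomial-time algorithm for a halfspace under an unknown Gaussian. Both works assume a lower bound on the mass of the set. A later work [11] replaces the parametric assumption by samples from a related reference distribution. Compared with these results, we allow a nonparametric family and arbitrarily small mass, but we restrict the geometry of the class and give up computational efficiency.

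Under log-concavity, halfspaces can be learned efficiently from fully labeled data [13, 14]. Cao and Vempala [12] find a halfspace with a margin without any labels, under affine images of symmetric log-concave product distributions. Our focus is on non-convex classes, for which the positive distribution is itself not log-concave.

### 2.2. Imbalanced Data Learning

Classifier-level methods change the misclassification costs [17], and F-measure optimization reduces to a search over costs [18]. Data-level methods re-sample the data. The best known is SMOTE [16], which interpolates between minority examples and labels the new points as positive. Contrasting real with artificial examples is also an established approach to outlier detection [19].

We borrow interpolation from SMOTE but use it differently. We interpolate towards the *test point* and treat the new points as *unlabeled*. The geometric tools in our analysis, namely density bounds, the concentration of log-concave densities on their high level sets, and isoperimetry, are classical [20, 21].

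## 3. The Proposed Algorithm

We first give the formal setting, and then present the interpolation test and the full algorithm.

### 3.1. Problem Setting

Let $U$ be an unknown distribution on $\mathbb R^d$ with a log-concave density. A point is positive exactly when it lies in an unknown set $H$. We write $\pi=U(H)>0$ and $P=U(\cdot\mid H)$. The learner receives $n_{\rm p}$ independent examples from a distribution $Q$ with

$$\Lambda^{-1}P\le Q\le\Lambda P, \tag{1}$$

where $\Lambda\ge1$ is known. The case $\Lambda=1$ is the usual unbiased sampling. A larger $\Lambda$ allows the chance of being labeled to depend on the example in an unknown way.

We identify a classifier with the set $G$ that it labels positive. Its recall is $P(G)$, its precision is $U(G\cap H)/U(G)$, and its F-measure is their harmonic mean

$$F(G)=\frac{2U(G\cap H)}{U(G)+U(H)}.$$

We consider two models.

- In the **polyhedral model**, a *cell* is an intersection of at most $k$ closed halfspaces.
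- In the **convex model**, a *cell* is any closed convex set.

In both models, $H=C_1\cup\dots\cup C_s$ is a union of $s\ge2$ cells, which may overlap or coincide. Let $\mathcal A$ be the family of complements of unions of $s$ cells. It contains $H^c$ and every open slab, and it is invariant under invertible affine maps.

Up to null sets, the polyhedral model includes the outliers of a polytope with $s$ facets ($k=1$) and oblique decision trees with $s$ leaves ($k\le s$). It also includes ReLU networks with $h$ hidden units, where $k\le h+1$ and $s\le2^h$ is the number of activation regions.

### 3.2. Cost-Sensitive Interpolation Test

For a target accuracy $\epsilon\in(0,1)$, set

$$\alpha=\frac{\epsilon}{7s\Lambda^2},\qquad \rho=2\Lambda^2,\qquad \lambda_0=\frac1{6\,(d+\ln(1/\alpha))}. \tag{2}$$

Let $T_{y,\lambda}(x)=(1-\lambda)x+\lambda y$ be the interpolation towards $y$. For a cell $C$, let $Q_C(\cdot)=Q(C\cap\cdot)$, without normalization. We define the *novelty score* of $y$ as

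$$N_Q(C,y)=\sup_{0\le\lambda\le\lambda_0}\ \sup_{A\in\mathcal A}\ \big[\,Q_C(T_{y,\lambda}^{-1}A)-\rho\,Q_C(A)\,\big]. \tag{3}$$

The inner supremum is a cost-sensitive PU problem in which $A$ is the rejection region. The positives in $C$ form the positive set, and their images under $T_{y,\lambda}$ form an unlabeled set of the same size. Rejecting a real positive costs $\rho$, and accepting a synthetic point costs $1$. The score is the largest saving over the classifier that accepts everything. Without selection bias, the cost ratio is $2$ at every level of imbalance.

### 3.3. The Algorithm

Algorithm 1 accepts the points of a cell whose empirical score is small, and then chooses the cells on a second sample. The tolerance $\eta$ is given in Lemma 6 and depends only on $d,s,k,\Lambda,\epsilon$.

**Algorithm 1.** Cost-sensitive learning by interpolation

**Input:** independent positive samples $S_1,S_2$ of sizes $n_1,n_2$, with empirical distributions $\hat Q_1,\hat Q_2$.

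1. For every subset of $S_1$ of the form $C\cap S_1$ with $C$ a cell, choose one such cell. Call the resulting finite family $\mathcal C$.
2. For each $C\in\mathcal C$, define $Y(C)=\{y\in C:\ N_{\hat Q_1}(C,y)\le\eta/2\}$.
3. Discard every $C$ with $\hat Q_2(Y(C))<2\Lambda\alpha$.
4. Among the unions of at most $s$ of the remaining sets $Y(C)$, find one with the largest $\hat Q_2$-mass.

**Output:** this union $G$.

On finitely many points, a convex cell can be replaced by the convex hull of the points it contains. Hence in both models $Y(C)$ is defined by a first-order formula over the reals. It is therefore semi-algebraic, and in particular measurable.

## 4. Theoretical Analyses

We first comment on computation. We then prove the generalization guarantee and the lower bounds.

### 4.1. Computational Complexity

Algorithm 1 is a finite procedure in exact real arithmetic, by quantifier elimination, and its operation count does not depend on $\pi$. However, it enumerates cells and is not a polynomial-time algorithm. With $U$ uniform on a cube and coordinate halfspaces, the polyhedral model already contains the learning of DNF formulas under the uniform distribution, for which no polynomial-time algorithm is known.

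### 4.2. Generalizability Analysis

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. There are sample sizes $n_1,n_2$ with the following property. For every log-concave $U$, every union $H$ of $s$ cells with $\pi=U(H)>0$, and every $Q$ satisfying (1), the output of Algorithm 1 satisfies*

$$U(G\triangle H)\le\epsilon\pi \tag{4}$$

*with probability at least $1-\delta$. The total size $n_{\rm p}=n_1+n_2$ is bounded as follows.*

*(a) In the polyhedral model, $n_{\rm p}\le(dsk\Lambda/\epsilon)^{O(1)}\ln(2/\delta)$.*

*(b) In the convex model, $n_{\rm p}$ depends only on $d,s,\Lambda,\epsilon,\delta$.*

Inequality (4) implies that precision, recall and F-measure are all at least $1-\epsilon$. It also bounds the cost-sensitive risk of [1] by $\epsilon\pi\max(c_1,c_{-1})$, simultaneously for all costs $c_1,c_{-1}$. The bound in (b) cannot be polynomial in $d$, even for a single convex body with a uniform density [22].

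The proof needs several lemmas. A distribution is *isotropic* if it has mean zero and identity covariance. We write $B_R$ for the closed ball of radius $R$ about the origin.

**Lemma 2 (Log-concave distributions, [20, 21]).**

*(i) Marginals of a log-concave distribution, and its restrictions to convex sets, are log-concave.*

*(ii) An isotropic log-concave density on $\mathbb R^j$ is bounded by a constant $\kappa_j\ge1$ that depends only on $j$. One may take $\kappa_1=1$.*

*(iii) Let $\mu$ be log-concave, and partition a convex set of diameter at most $D$ into measurable sets $Z_1,Z_2,Z_3$ with $\mathrm{dist}(Z_1,Z_2)\ge t$. Then $\mu(Z_3)\ge(t/D)\min\{\mu(Z_1),\mu(Z_2)\}$.*

**Lemma 3 (Uniform convergence).** *Let $\zeta\in(0,1)$. If $n_1$ is large enough, then with probability at least $1-\delta/2$,*

$$|\hat Q_1(C\cap A)-Q(C\cap A)|\le\zeta\quad\text{for all cells } C \text{ and all } A\in\mathcal A. \tag{5}$$

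*In the polyhedral model, $n_1=O\big((dsk\ln(dsk)+\ln(2/\delta))/\zeta^2\big)$ suffices. In the convex model, some $n_1$ depending only on $d,s,\Lambda,\zeta,\delta$ suffices.*

*Proof.* In the polyhedral model, $C\cap A$ is a fixed Boolean combination of $(s+1)k$ halfspaces. These sets have at most $(n+1)^{(d+1)(s+1)k}$ traces on $n$ points, so their VC dimension is $O(dsk\ln(dsk))$. The claim is then the standard VC bound [23].

In the convex model, we use the classical grid argument for convex sets [24]. For each $j$ with $U(C_j)>0$, let $\nu_j=U(\cdot\mid C_j)$, so that $Q\le\Lambda\sum_j\nu_j$. Put $\zeta'=\zeta/(2\Lambda s(s+1))$.

In coordinates where $\nu_j$ is isotropic, Chebyshev's inequality gives a cube, depending only on $d$ and $\zeta'$, whose exterior has mass at most $\zeta'/2$. Partition the space into this exterior and a fine gr$\text{id}$ of the cube. The grid boxes meeting the boundary of a convex set have a total volume that tends to zero with the mesh, uniformly over convex sets. By Lemma 2(ii), a mesh depending only on $d$ and $\zeta'$ ensures that the parts cut by any one convex set have $\nu_j$-mass at most $\zeta'$.

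Take the common refinement of these partitions. Every $C\cap A$ lies between two unions of its parts whose $Q$-masses differ by at most $\Lambda s(s+1)\zeta'=\zeta/2$. Hoeffding's inequality with accuracy $\zeta/2$, and a union bound over all unions of parts, give (5). □

The next lemma shows that most points of a true cell pass the test.

**Lemma 4 (Completeness).** *Let $C\subseteq H$ be a cell with $U(C)>0$. Then $N_Q(C,y)\le0$ for all $y\in C$ outside a set of $U$-mass at most $\alpha U(C)$.*

*Proof.* Let $g$ be the log-concave density of $\nu=U(\cdot\mid C)$, and let $g^*=\sup g$. Integrating $g((x+x_0)/2)\ge\sqrt{g(x)g(x_0)}$ over $x$, and taking the supremum over $x_0$, gives $\sqrt{g^*}\int\sqrt g\le2^d$. With $L=2(d\ln2+\ln(1/\alpha))$, it follows that

$$\nu\{g<e^{-L}g^*\}\le e^{-L/2}\sqrt{g^*}\int\sqrt g\le\alpha .$$

Fix $y$ with $g(y)\ge e^{-L}g^*$ and $\lambda\le\lambda_0$. Log-concavity gives

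$$g(T_{y,\lambda}x)\ge g(x)^{1-\lambda}g(y)^\lambda\ge e^{-\lambda L}g(x).$$

After a change of variables, every measurable $A$ satisfies

$$\nu(T_{y,\lambda}^{-1}A)\le(1-\lambda)^{-d}e^{\lambda L}\nu(A)\le e^{\lambda_0(2d+L)}\nu(A)\le2\nu(A),$$

because $\lambda_0(2d+L)\le2/3$. Applying (1) to both sides gives $Q_C(T_{y,\lambda}^{-1}A)\le2\Lambda^2Q_C(A)$. □

The converse is harder, since a cell chosen by the algorithm may contain several true cells and negative regions between them. We need a *single* accepted point that drags many positives across the boundary. The following lemma provides one, even when the boundary has thin gaps or nearly parallel facets.

**Lemma 5 (Boundary crossing).** *Let $R\ge1$ and $Y\subseteq B_R$. Let $\mu$ be an isotropic log-concave distribution concentrated on $\mathrm{conv}(Y)$. Suppose that membership in $H$ is determined by the signs of $m$ affine functions, and that $\mu(H),\mu(H^c)\ge\beta>0$. Then there are $y\in Y$ and $\lambda\in[0,1/R]$ such that*

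$$\mu\big(H\cap T_{y,\lambda}^{-1}H^c\big)\ge\frac{c_0\beta^8}{m^9R^8},\qquad\text{where } c_0=\frac{2^{-45}}{\kappa_2}. \tag{6}$$

*Proof.* Write the functions as $\ell_i(x)=w_i^\top x-b_i$ with $\|w_i\|=1$. Set

$$t=\frac{\beta^5}{2^{29}\kappa_2m^6R^5},\quad r=\frac{\beta}{16m},\quad \tau=\frac{t\beta}{16mR},\quad \lambda_1=\frac{2t}{r},\quad \Delta=2R\lambda_1,\quad \theta=\frac{\tau}{4\Delta}.$$

Note that $\lambda_1\le1/R$, $\Delta=2^6mRt/\beta\ge t$, and $\theta=\beta^2/(2^{12}m^2R^2)$. By Lemma 2, the $\mu$-mass of a slab is at most its width.

*Step 1: trimming.* Let $a_i^-$ and $a_i^+$ be the infimum and supremum of $w_i^\top y$ over $Y$. Define the convex set

$$K'=\{x\in\mathrm{conv}(Y):\ a_i^-+2r\le w_i^\top x\le a_i^+-2r\ \text{ for all } i\}.$$

The trimming removes mass at most $4mr=\beta/4$. Choose $y_i^\pm\in Y$ with $w_i^\top y_i^\pm$ within $r$ of $a_i^\pm$. Then

$$w_i^\top(y_i^+-x)\ge r\quad\text{and}\quad w_i^\top(y_i^--x)\le-r\qquad\text{for all } x\in K'. \tag{7}$$

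*Step 2: many positives are near a negative point that is clear of all hyperplanes.* Let

$$Z_2=\{z\in K'\setminus H:\ |\ell_i(z)|>\tau\ \text{ for all } i\},\qquad W=\{x\in K'\cap H:\ \mathrm{dist}(x,Z_2)<t\}.$$

The negative points of $K'$ outside $Z_2$ have mass at most $2m\tau=t\beta/(8R)$, so $\mu(Z_2)\ge\beta/2$. We claim that

$$\mu(W)\ge\frac{t\beta}{8R}. \tag{8}$$

This is immediate if $\mu(W)>\beta/4$. Otherwise $Z_1=(K'\cap H)\setminus W$ has mass at least $\beta/2$. Lemma 2(iii), applied in $K'$, then gives $\mu(W)+2m\tau\ge t\beta/(4R)$, which is (8).

*Step 3: removing corners.* Call $x$ a *corner point* if $|\ell_i(x)|\le\Delta$ and $|\ell_j(x)|\le\Delta$ for some $i,j$ whose normals form an angle with sine at least $\theta$. For one such pair, the projection of $x$ onto $\mathrm{span}(w_i,w_j)$ lies in a parallelogram of area at most $4\Delta^2/\theta$. By Lemma 2, the corner points have mass at most

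$$\frac{2m^2\kappa_2\Delta^2}{\theta}=\frac{2^{25}\kappa_2m^6R^4t^2}{\beta^4}=\frac{t\beta}{16R}.$$

Hence the set $W'$ of non-corner points of $W$ has mass at least $t\beta/(16R)$.

*Step 4: crossing.* Fix $x\in W'$, and take $z\in Z_2$ with $\|z-x\|<t$. Since $x\in H$ and $z\notin H$, some $\ell_i$ has different signs at these two points. In particular, $|\ell_i(x)|<t$. By (7), there are $y\in\{y_i^+,y_i^-\}$ and $\lambda^*\in[0,t/r]$ with $w_i^\top T_{y,\lambda^*}x=w_i^\top z$.

Take any $\lambda\in[\lambda^*,\lambda^*+\tau/(4R)]\subseteq[0,\lambda_1]$, and put $x'=T_{y,\lambda}x$. Then

$$\|x'-x\|\le\Delta,\qquad \|x'-z\|\le2\Delta,\qquad |w_i^\top(x'-z)|\le\tau/2.$$

We check that every $\ell_j$ has the same sign at $x'$ and at $z$.

- If $|\ell_j(x)|>\Delta$, both signs equal the sign at $x$.
- Otherwise, as $x$ is not a corner point, the angle between $w_i$ and $w_j$ has sine less than $\theta$. Thus $|w_j^\top(x'-z)|\le\tau/2+2\theta\Delta=\tau<|\ell_j(z)|$.

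Consequently $x'\notin H$.

Now draw $y$ uniformly from the $2m$ choices $y_i^\pm$, and draw $\lambda$ uniformly from $[0,\lambda_1]$. Each $x\in W'$ is mapped outside $H$ with probability at least

$$\frac1{2m}\cdot\frac{\tau}{4R\lambda_1}=\frac{\beta^2}{2^{12}m^3R^2}.$$

By Fubini's theorem, some pair $(y,\lambda)$ maps a subset of $W'$ of mass at least $t\beta^3/(2^{16}m^3R^3)$ outside $H$. Substituting the value of $t$ gives (6). □

We now define

$$\beta=\frac{\alpha}{2s},\qquad R=\frac{16\Lambda\rho}{\lambda_0\alpha\beta^2}. \tag{9}$$

For the convex model, we also fix $\tau_0\in(0,1]$ with $s\kappa_d\,\mathrm{vol}(B_{R+1+\tau_0}\setminus B_{R+1})<\beta$, and set $J=\lceil\ln(2R/\tau_0)/\lambda_0\rceil$.

**Lemma 6 (Soundness).** *Set*

$$\eta=\frac{c_0\alpha\beta^8}{2\Lambda(sk)^9R^8}\ \ \text{(polyhedral model)},\qquad \eta=\frac{\alpha\beta}{4\Lambda\rho^{(d+1)J}}\ \ \text{(convex model)}. \tag{10}$$

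*Let $C$ be any cell, and let $Y\subseteq C$ be measurable. If $P(Y)\ge\alpha$ and $N_Q(C,y)\le\eta$ for all $y\in Y$, then $U(\mathrm{conv}(Y)\setminus H)\le\alpha\pi$.*

*Proof.* Let $K=\mathrm{conv}(Y)\subseteq C$, and suppose that $U(K\setminus H)>\alpha\pi$.

*Step 1: passing to a balanced problem.* Since $P(K)\ge\alpha$, some convex set $D=K\cap C_j$ has $U(D)\ge\alpha\pi/s$. Consider the convex sets

$$M_u=\{x\in K:\ \mathrm{dist}(x,D)\le u\},\qquad u\ge0.$$

The function $u\mapsto U(M_u\setminus H)$ is continuous, because boundaries of convex sets are null. It starts at zero and tends to $U(K\setminus H)$. Hence some $M=M_u$ satisfies $U(M\setminus H)=\alpha\pi$, and then $\alpha\pi\le U(M)\le2\pi$.

The distribution $\mu=U(\cdot\mid M)$ is log-concave, and $\mu(H),\mu(H^c)\ge\beta$. Moreover, since $M\subseteq C$, condition (1) gives

$$Q_C(E)\ge\frac{\alpha}{\Lambda}\,\mu(E\cap H)\qquad\text{for every measurable } E. \tag{11}$$

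The prior $\pi$ plays no further role. All definitions are affine invariant, so we may assume that $\mu$ is isotropic.

*Step 2: accepted points are bounded.* Let $y\in Y$ be nonzero, and put $e=y/\|y\|$. By Chebyshev's inequality, the set $H\cap\{|e^\top x|<2/\beta\}$ has $\mu$-mass at least $\beta/2$. The map $T_{y,\lambda}$ sends this set into the slab

$$A_\lambda=\{x:\ |e^\top x-\lambda\|y\||<2/\beta\}\in\mathcal A .$$

In both models $\eta\le\alpha\beta/(4\Lambda)$. Therefore (3) and (11) give, for all $\lambda\le\lambda_0$,

$$\rho\,Q_C(A_\lambda)\ge\frac{\alpha\beta}{2\Lambda}-\eta\ge\frac{\alpha\beta}{4\Lambda}.$$

As $\lambda$ ranges over $[0,\lambda_0]$, we can choose at least $\lambda_0\|y\|\beta/4$ disjoint slabs of this form. Their total $Q_C$-mass is at most one, so $\|y\|\le R$. Thus $Y$ and $M$ are contained in $B_R$.

*Step 3: the polyhedral model.* Apply Lemma 5 with $m=sk$, and note that $1/R\le\lambda_0$. Since $H^c\in\mathcal A$ and $Q_C(H^c)=0$, the resulting pair $(y,\lambda)$ satisfies

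$$\eta\ge N_Q(C,y)\ge Q_C(T_{y,\lambda}^{-1}H^c)\ge\frac{\alpha}{\Lambda}\cdot\frac{c_0\beta^8}{(sk)^9R^8}=2\eta .$$

This is a contradiction.

*Step 4: the convex model.* A point of $B_R$ within distance $\tau_0$ of $C_j$ is within distance $\tau_0$ of $C_j\cap B_{R+1}$. By Steiner's formula and the monotonicity of intrinsic volumes, the set of such points outside $C_j$ has volume at most $\mathrm{vol}(B_{R+1+\tau_0}\setminus B_{R+1})$. By the choice of $\tau_0$, the negative points within distance $\tau_0$ of $H$ have $\mu$-mass less than $\beta$. Hence some $y\in M$ has $\mathrm{dist}(y,H)>\tau_0$.

Let $q=\tau_0/(2R)$ and $S=T_{y,1-q}$. Then $S(M)\subseteq H^c$, and (11) gives

$$Q_C(S^{-1}H^c)\ge\alpha\beta/\Lambda. \tag{12}$$

By Carathéodory's theorem, $y=\sum_{i=0}^da_iy_i$ is a convex combination of points $y_i\in Y$. Put $p_i=q+(1-q)\sum_{j<i}a_j$ and $q_i=p_i/p_{i+1}\in[q,1]$. Direct expansion shows that

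$$S=T_{y_d,1-q_d}\circ\cdots\circ T_{y_0,1-q_0}.$$

Each factor is the $J$-fold iterate of $T_{y_i,\lambda}$ with $\lambda=1-q_i^{1/J}\le\ln(1/q)/J\le\lambda_0$. So $S$ is a composition of $(d+1)J$ maps $T$, each of which satisfies $Q_C(T^{-1}A)\le\rho Q_C(A)+\eta$ for all $A\in\mathcal A$. Since $\mathcal A$ is affine invariant, $Q_C(H^c)=0$ and $\rho\ge2$, induction gives

$$Q_C(S^{-1}H^c)\le\eta\rho^{(d+1)J}=\frac{\alpha\beta}{4\Lambda}.$$

This contradicts (12). □

We can now prove the main theorem.

*Proof of Theorem 1.* Choose $n_1$ from Lemma 3 with $\zeta=\eta/(2+2\rho)\le\alpha$. On the event (5), the empirical and population scores differ by at most $\eta/2$, for all cells and all points.

We have $|\mathcal C|\le(n_1+1)^{(d+1)k}$ in the polyhedral model and $|\mathcal C|\le2^{n_1}$ in the convex model. Let $\Gamma$ denote the relevant bound, and take

$$n_2=\big\lceil\big(s\ln(\Gamma+1)+\ln(4/\delta)\big)/(2\alpha^2)\big\rceil .$$

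Conditionally on $S_1$, Hoeffding's inequality shows that, with probability at least $1-\delta/2$, the measures $\hat Q_2$ and $Q$ differ by at most $\alpha$ on every union of at most $s$ sets $Y(C)$. We assume that both events hold.

*False positives.* A set $Y(C)$ that survives Line 3 has $Q(Y(C))\ge\Lambda\alpha$, and hence $P(Y(C))\ge\alpha$. All of its points have population score at most $\eta$. Lemma 6 therefore gives $U(G\setminus H)\le s\alpha\pi$.

*False negatives.* For each true cell $C_j$, let $C_j'\in\mathcal C$ have the same trace on $S_1$, and let $Y_j=Y(C_j')$. By (5), $Q(C_j\setminus C_j')\le\alpha$.

The empirical score depends on a cell only through its trace. Hence $Y_j$ contains every $y\in C_j'$ with $N_Q(C_j,y)\le0$. By Lemma 4,

$$Q(C_j\setminus Y_j)\le\alpha+\Lambda\alpha\le2\Lambda\alpha,$$

and this also holds trivially when $U(C_j)=0$. If $Y_j$ is discarded in Line 3, then $Q(Y_j)\le3\Lambda\alpha$. The union of the surviving sets $Y_j$ thus has $Q$-mass at least $1-5s\Lambda\alpha$. By Line 4,

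$$Q(G)\ge1-5s\Lambda\alpha-2\alpha\ge1-6s\Lambda\alpha .$$

Condition (1) then gives $U(H\setminus G)\le6s\Lambda^2\alpha\pi$.

Adding the two errors yields $U(G\triangle H)\le7s\Lambda^2\alpha\pi=\epsilon\pi$. In the polyhedral model, (2), (9) and (10) show that $1/\eta$ is polynomial in $d,s,k,\Lambda,1/\epsilon$, which proves (a). In the convex model, all parameters depend only on $d,s,\Lambda,\epsilon,\delta$, which proves (b). □

We have not optimized the polynomial in (a). With the other parameters fixed, it is $d^{17}$ up to logarithmic factors.

### 4.3. Lower Bounds

One might expect finite VC dimension alone to give an imbalance-independent sample size under log-concavity. The next theorem shows that it does not, even for very small kernel expansions.

**Theorem 7.** *Consider any possibly randomized learner that knows $\pi$ and receives $n_{\rm p}$ examples from $P$ and $n_{\rm u}$ examples from $U$. In each case below, there are a log-concave $U$ and a target $H$ for which the learner reaches $F\ge3/4$ with probability at most $1/2$.*

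*(a) The sizes $n_{\rm p},n_{\rm u}$ are arbitrary, $d=2$, and*

$$H=\{x:\ a_0+a_1e^{-\|x-z_1\|^2}+a_2e^{-\|x-z_2\|^2}\ge0\}.$$

*(b) The size $n_{\rm u}$ is arbitrary, $d\ge5$, and $n_{\rm p}\le2^d/20$. The set $H$ is given by a fixed AND–OR formula in $2d+1$ halfspaces, and it is a union of at most $2^d$ polyhedra.*

*Proof.* In case (a), let $V$ be the vertex set of a regular $N$-gon on the unit circle, with $N\ge\max(32,20n_{\rm p})$. In case (b), let $V=\{\pm1/\sqrt d\}^d$ and $N=2^d$. Put $K=\mathrm{conv}(V)$ and $b=\ln(100N)$. The positives will lie near all vertices except one, which hides a much heavier negative region.

*The distributions.* For $v\in V$ and $x\in K$, let $g_v(x)$ be the largest weight of $v$ in a representation of $x$ as a convex combination of $V$. This function is concave and continuous. It equals $1$ at $v$ and $0$ at the other vertices. Let $U_v$ have density proportional to

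$$f_v(x)=\exp\big(\min\{b,\ b\,g_v(x)+\gamma(1-\|x\|^2)\}\big)\,\mathbb 1_K(x).$$

This density is log-concave. As $\gamma\to\infty$, it converges in total variation to the uniform distribution $U_0$ on $K$. For every $\gamma>0$, we have $f_v(v)=100N$ and $f_v(u)=1$ at the other vertices $u$.

*The targets.* Fix $c$ with $\max_{u\ne v}u^\top v<c<1$, and let $\sigma>0$ be small.

In case (a), let $E_u$ be the component of $K\cap\{\|x\|^2\ge1-\sigma\}$ that contains $u\in V$. Define

$$H_v=\{x:\ e^{\sigma-1}-e^{-\|x\|^2}-e^{L^2-2Lc}e^{-\|x-Lv\|^2}\ge0\}.$$

Equivalently, $x\in H_v$ exactly when

$$\|x\|^2-(1-\sigma)\ge\ln\big(1+e^{2L(v^\top x-c)}\big).$$

For small $\sigma$, the set $H_v\cap K$ is contained in $\bigcup_{u\ne v}E_u$. As $L\to\infty$, it fills all but a vanishing fraction of this union.

In case (b), let $E=\{x:\ |x_i|\ge(1-\sigma)/\sqrt d\ \text{ for all } i\}$, and let $E_u$ be the component of $K\cap E$ that contains $u$. Define $H_v=E\cap\{v^\top x\le c\}$, which has the stated form. For small $\sigma$, we have $H_v\cap K=\bigcup_{u\ne v}E_u$.

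In both cases, the sets $E_u$ have equal volumes and shrink to the vertices as $\sigma\to0$. By symmetry, $\pi=U_v(H_v)$ does not depend on $v$. We first take $\gamma$ large, then $\sigma$ small, and then $L$ large. We write $o(1)$ for errors that can be made arbitrarily small in this order.

*The data hide $v$.* Let $P_0$ be uniform on $\bigcup_uE_u$. The positive distribution of instance $v$ is within total variation distance $1/N+o(1)$ of $P_0$. Hence the law of the whole training set is within

$$n_{\rm p}/N+o(1)\le0.05+o(1)$$

of $P_0^{n_{\rm p}}\times U_0^{n_{\rm u}}$, which does not depend on $v$.

*No classifier succeeds on many instances.* Fix $G$, and let $\omega_u=\mathrm{vol}(G\cap E_u)/\mathrm{vol}(E_u)$. Suppose that $F(G)\ge3/4$ on instance $v$. Then its precision and recall are both at least $3/5$.

The precision bound gives $100N\omega_v\le(2/3+o(1))N$. Thus $v$ belongs to $Z=\{u:\omega_u\le0.01\}$. The recall bound gives

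$$N-0.99|Z|\ge\sum_u\omega_u\ge(0.6-o(1))(N-1),$$

so $|Z|\le0.43N$, because $N\ge32$. The $o(1)$ terms do not depend on $G$. Therefore every fixed $G$ succeeds on at most $0.43N$ instances.

For a uniformly random $v$, the learner thus succeeds with probability at most $0.43+0.05+o(1)<1/2$. Some $v$ gives the required instance. □

The targets in Theorem 7(a) have a concavely curved boundary, which can cut a convex support into arbitrarily many positive pieces. Bounding the number of convex pieces, as in Theorem 1, rules this out.

## 5. Conclusion

We studied when a rare positive class can be learned to high F-measure with a sample size independent of its rarity. For log-concave data and noise-free labels, this is possible for every union of a bounded number of convex sets, and polynomially many positives suffice for unions of polyhedra. The algorithm solves cost-sensitive PU problems between real and interpolated examples, with a cost ratio that does not involve the class prior. In contrast, no learner has such a guarantee for Gaussian-kernel classifiers with two centers.

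Three questions remain open. The first is the optimal polynomial in Theorem 1(a). The second is whether a constant rate of label noise can be tolerated. The third is which non-convex classes admit a polynomial-time algorithm.

## References

[1] X. Chen, C. Gong, J. Yang, Cost-sensitive positive and unlabeled learning, Information Sciences, 2021.

[2] J. Bekker, J. Davis, Learning from positive and unlabeled data: A survey, Machine Learning 109 (2020) 719–760.

[3] M. C. du Plessis, G. Niu, M. Sugiyama, Convex formulation for learning from positive and unlabeled data, in: ICML, 2015.

[4] B. Liu, W. S. Lee, P. S. Yu, X. Li, Partially supervised classification of text documents, in: ICML, 2002.

[5] F. Mansouri, S. Ben-David, Learning from positive and unlabeled examples: Finite size sample bounds, arXiv:2507.07354, 2025.

[6] B. K. Natarajan, On learning Boolean functions, in: STOC, 1987.

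[7] A. De, I. Diakonikolas, R. A. Servedio, Learning from satisfying assignments, in: SODA, 2015.

[8] C. Scott, R. Nowak, Learning minimum volume sets, Journal of Machine Learning Research 7 (2006) 665–704.

[9] V. Kontonis, C. Tzamos, M. Zampetakis, Efficient truncated statistics with unknown truncation, in: FOCS, 2019.

[10] J. H. Lee, A. Mehrotra, M. Zampetakis, Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians, arXiv:2410.01656, 2024.

[11] J. H. Lee, A. Mehrotra, M. Zampetakis, Learning with positive and imperfect unlabeled data, arXiv:2504.10428, 2025.

[12] X. Cao, S. S. Vempala, Contrastive moments: Unsupervised halfspace learning in polynomial time, arXiv:2311.01435, 2023.

[13] M.-F. Balcan, P. M. Long, Active and passive learning of linear separators under log-concave distributions, in: COLT, 2013.

[14] Z. Zheng, Proper agnostic learning of affine halfspaces under log-concave marginals, arXiv:2611.04344, 2026.

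[15] A. K. H. Kim, R. J. Samworth, Global rates of convergence in log-concave density estimation, Annals of Statistics 44 (2016) 2756–2779.

[16] N. V. Chawla, K. W. Bowyer, L. O. Hall, W. P. Kegelmeyer, SMOTE: Synthetic minority over-sampling technique, Journal of Artificial Intelligence Research 16 (2002) 321–357.

[17] B. Zadrozny, J. Langford, N. Abe, Cost-sensitive learning by cost-proportionate example weighting, in: ICDM, 2003.

[18] S. P. Parambath, N. Usunier, Y. Grandvalet, Optimizing F-measures by cost-sensitive classification, in: NeurIPS, 2014.

[19] N. Abe, B. Zadrozny, J. Langford, Outlier detection by active learning, in: KDD, 2006.

[20] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures & Algorithms 30 (2007) 307–358.

[21] L. Lovász, M. Simonovits, Random walks in a convex body and an improved volume algorithm, Random Structures & Algorithms 4 (1993) 359–412.

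[22] N. Goyal, L. Rademacher, Learning convex bodies is hard, in: COLT, 2009.

[23] M. Anthony, P. L. Bartlett, Neural Network Learning: Theoretical Foundations, Cambridge University Press, 1999.

[24] R. Ranga Rao, Relations between weak and uniform convergence of measures with applications, Annals of Mathematical Statistics 33 (1962) 659–680.
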